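# Gradient-Free Distributed Optimization with Slow Step-Sizes: Convergence to the Center of the Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed pseudo-gradient method of Pang and Hu outputs a step-size-weighted average of each agent's iterates. For step-sizes that are not square-summable, only the cost of this output has been analyzed. We ask whether the output itself converges when the minimizer is not unique, and to which point. For step-sizes $k^{-a}$ the answer is not monotone in $a$. For $a>1/2$ the output converges. For the standard choice $a=1/2$, under mild conditions, every minimizer is almost surely a cluster point of it. For $a<1/2$ it converges again on a class of problems that includes linear programs and, with suitable smoothing, piecewise linear costs. The limit is then a deterministic center of the solution set, independent of the network and the initial values. It is the centroid when each local cost is constant on that set. On this class we give necessary and sufficient conditions on the step-size for convergence, both almost surely and in probability. Over all convex problems, square-summability cannot be weakened.

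## I. Introduction

In many multi-agent problems, each agent can measure its own cost but cannot differentiate it, and the communication links are directed. Pang and Hu [1] treat this setting by combining surplus consensus [2], its projected version [3], the two-point gradient estimator of [4], and a local average $\widehat x^i_k$ weighted by the step-sizes $\alpha_k$. Their results concern convergence to a minimizer when $\sum\alpha_k^2<\infty$, and convergence of the expected cost for slower step-sizes. Their Remark 2 notes that the second result gives no information on the convergence of $\widehat x^i_k$.

Square-summability is also assumed in the ergodic theorems for weighted averages in [5], [6]. Without it, Kong [7] constructed a one-dimensional mini-batch problem and a step-size sequence whose unaveraged iterates fill an interval. Diffusion along a smooth manifold of minimizers is described in [8], [9] on finite time horizons. Zhang *et al.* [10] showed that the smoothing bias of a two-point estimator favors minimizers with small Hessian trace, a criterion that cannot separate the solutions of a linear program. Sufficient conditions for convergence of weighted averages are known for Euler schemes of a given diffusion [11], [12]. The projected Langevin algorithm [13] approximates reflected Brownian motion by injecting noise. None of these works determines the behavior of $\widehat x^i_k$.

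In this paper, we show that this behavior is governed by $\alpha_k\Lambda_k$, where $\Lambda_k=\sum_{l=0}^k\alpha_l$, and by the condition
$$\sum_{k=0}^\infty \alpha_k^2\,e^{-c\,\alpha_k\Lambda_k}<\infty\quad\text{for every }c>0. \tag{$\star$}$$
Series tests of this form are classical for independent random variables [14], [15]. The contributions are as follows.

1. Condition $(\star)$ is necessary for almost sure (a.s.) convergence. This holds on every convex problem with several solutions, provided the smoothing is $O(\alpha_k)$ and the solutions are not unconstrained minimizers of all local costs. For the step-size $\alpha/\sqrt{k+2}$ of [1, Corollary 1], the cluster set of the output is the whole solution set.
2. If the problem does not change along its solution set, the agents approach a reflected Brownian motion on that set, driven by the estimator's own noise. The set may be lower-dimensional and have corners. Condition $(\star)$ is then also sufficient, and we identify the limit. We know of no earlier convergence result for this output with non-unique minimizers and $\sum\alpha_k^2=\infty$.
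3. Some such structure is needed. For every step-size that is not square-summable, the output fails to converge on some convex problem in $\mathbb R^3$.

Sections II and III describe the problem and the algorithm. Section IV contains the analysis, Section V gives examples, and Section VI concludes.

## II. Problem Formulation

A group of $N$ agents on a directed graph solves
$$\min_{x\in\mathcal X} f(x)=\sum_{i=1}^N f_i(x). \tag{1}$$

**Assumption 1.** The graph is strongly connected. The set $\mathcal X\subset\mathbb R^n$ is compact and convex. Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $D$-Lipschitz. The solution set $S$ has more than one point.

We place the origin in the relative interior $\operatorname{ri}S$ and normalize $f_i(0)=0$, so the optimal value is $0$. Let $L=\operatorname{span}S$, and let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $L$ and $L^\perp$. Let $\partial S$ be the relative boundary. Fix $\varrho>0$ such that $S$ contains the ball of $L$ with center $0$ and radius $\varrho$, and put $R=\operatorname{diam}\mathcal X$.

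The $f_i$ are convex and their sum is constant on $S$. Hence $f_i=\langle c_i,\cdot\rangle$ on $S$, with $c_i\in L$ and $\sum_i c_i=0$. Let $h_i=f_i'(0;\cdot)$ be the directional derivative, and let $\mathcal T$ be the closed cone generated by $\mathcal X$. Then
$$h_i\le f_i,\qquad h_i(x+u)=h_i(x)+\langle c_i,u\rangle\ \ (u\in L),\qquad \mathcal T+L=\mathcal T .$$

We use two structural notions.

- The problem is *cylindrical* if every point of $\operatorname{ri}S$ is the center of a ball on which the indicator of $\mathcal X$ and the functions $f_i-\langle c_i,\cdot\rangle$ depend only on $\Pi^\perp x$.
- The problem is *conic* if $\mathcal X=\mathcal T$ and $f_i=h_i$ for all $i$ in a neighborhood of $0$. Piecewise linear costs on a polytope always give a conic problem.

## III. Algorithm

Let $A_r$ be row stochastic and $A_c$ column stochastic, both positive exactly on the edges and the diagonal. Starting from deterministic $x_0^i\in\mathcal X$ and $y_0^i\in\mathbb R^n$, the method of [1] is
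$$\begin{aligned}
x^i_{k+1}&=\mathcal P_{\mathcal X}\Big[\sum_j[A_r]_{ij}x^j_k+\epsilon y^i_k-\alpha_kg^i_k\Big],\\
y^i_{k+1}&=x^i_k-\sum_j[A_r]_{ij}x^j_k+\sum_j[A_c]_{ij}y^j_k-\epsilon y^i_k,\\
\widehat x^i_k&=\frac1{\Lambda_k}\sum_{l=0}^k\alpha_lx^i_l ,
\end{aligned}\tag{2}$$
with the pseudo-gradient
$$g^i_k=\frac{f_i(x^i_k+\beta_{1,k}\xi^i_{1,k}+\beta_{2,k}\xi^i_{2,k})-f_i(x^i_k+\beta_{1,k}\xi^i_{1,k})}{\beta_{2,k}}\,\xi^i_{2,k}. \tag{3}$$

**Assumption 2.** The vectors $\xi^i_{1,k},\xi^i_{2,k}$ are independent and standard normal. The sequences $\alpha_k,\beta_{1,k},\beta_{2,k}$ are positive, non-increasing and tend to $0$. Moreover, $\sum\alpha_k=\infty$ and $\tilde\beta_k=\beta_{2,k}/\beta_{1,k}\to0$. The gain satisfies $0<\epsilon\le\epsilon_0$, with $\epsilon_0$ from Lemma 2.

**Assumption 3.** One of the following holds.

- *Case A (fine smoothing).* $\beta_{1,k}=O(\alpha_k)$, and $0\notin\partial f_i(0)$ for some $i$.
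- *Case B (coarse smoothing).* $\alpha_k/\beta_{1,k}\to0$ and $\beta_{1,k}^2\ln\alpha_k\to0$. The problem is conic, and some $h_i$ is not identically zero.

If $\alpha_k\asymp k^{-a}$ and $\beta_{1,k}\asymp k^{-p}$, the smoothing is fine for $p\ge a$ and coarse for $0<p<a$. The last requirement in each case keeps the noise in (3) from vanishing on $S$. The next assumption is used only for sufficiency of the step-size conditions.

**Assumption 4.** In Case A, the problem is also cylindrical and every $f_i$ is differentiable at $0$. Nothing more is required in Case B.

## IV. Convergence Analysis

Assumptions 1–3 are in force unless stated otherwise. We write $\mathcal F_k$ for the history before iteration $k$, $\mathbb E_k$ for expectation given $\mathcal F_k$, and $\xi$ for a standard normal vector. Constants $C,c>0$ may change from line to line, but do not depend on time or on the sample path.

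### A. Auxiliary Lemmas

Put $\beta_k=(\beta_{1,k}^2+\beta_{2,k}^2)^{1/2}$, $f_{i,k}(x)=\mathbb Ef_i(x+\beta_k\xi)$ and $F_k=\sum_if_{i,k}$. Then $f\le F_k\le f+C\beta_k$. In both cases of Assumption 3, $e^{-c/\beta_k^2}=o(\alpha_k)$ for every $c>0$.

**Lemma 1.** *We have $\|g^i_k\|\le D\|\xi^i_{2,k}\|^2$ and $\mathbb E_kg^i_k=\nabla f_{i,k}(x^i_k)$. With $\gamma_i=\nabla f_i(x^i_k+\beta_{1,k}\xi^i_{1,k})$, the conditional covariance of $g^i_k$ is*
$$\mathbb E_k\|\gamma_i\|^2I+2\mathbb E_k[\gamma_i\gamma_i^\top]-\mathbb E_k\gamma_i\,\mathbb E_k\gamma_i^\top+O(\tilde\beta_k^{1/2}).$$

**Proof.** The bound follows from the Lipschitz property, and the mean from Gaussian integration by parts, as in [16].

Drop the indices $i,k$ and write $g=(\langle\gamma,\xi_2\rangle+s)\xi_2$. Convexity and the Lipschitz property give $0\le s\le2D\|\xi_2\|$. The gradient of $\mathbb Ef_i(\cdot+\beta_1\xi)$ is $(D/\beta_1)$-Lipschitz, so $\mathbb E[s\mid\xi_2]\le D\tilde\beta\|\xi_2\|^2/2$. Hence $\mathbb E\|s\xi_2\|^2\le C\tilde\beta$. Finally, for fixed $\gamma$ we have $\mathbb E[\langle\gamma,\xi\rangle^2\xi\xi^\top]=\|\gamma\|^2I+2\gamma\gamma^\top$. ∎

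Let $G_k=1+\sum_i\|\xi^i_{2,k}\|^2$. These variables are i.i.d. and have all moments. The gain conditions in [1], [3] involve constants that themselves depend on $\epsilon$, so we prove the consensus estimate we need directly. We do not optimize $\epsilon_0$.

**Lemma 2.** *There is $\epsilon_0>0$, depending only on $A_r$ and $A_c$, such that the following holds for $0<\epsilon\le\epsilon_0$. The states are bounded by a deterministic constant. There are $\rho\in(0,1)$ and a seminorm of the state, with value $e_k$ at iteration $k$, such that*
$$\max_{i,j}\|x^i_k-x^j_k\|+\max_i\|y^i_k\|\le Ce_k,\qquad e_{k+1}\le\rho e_k+C\alpha_kG_k .$$

**Proof.** See Appendix A. ∎

Define $H(w)=\sum_i\mathbb Eh_i(w+\xi)$.

**Lemma 3.** *In Case B:*

1. *$f_i=h_i$ and $\mathcal X=\mathcal T$ in a neighborhood of $\operatorname{ri}S$. In particular, the problem is cylindrical.*
2. *$H$ is coercive on $\mathcal T\cap L^\perp$, and $\sum_i\mathbb E\|\nabla h_i(w+\xi)\|^2$ takes the same value at all minimizers $w$ of $H$ on this set.*

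**Proof.** See Appendix B. ∎

In Case B, let $w^\star$ be such a minimizer and put $H^\star=H(w^\star)$. In Case A, put $w^\star=0$ and $H^\star=0$. Under Assumption 4, define
$$\theta=\sum_i\mathbb E\|\nabla h_i(w^\star+\xi)\|^2>0,\qquad \Sigma=\frac1{N^2}\Big(\theta\,\Pi+\sum_ic_ic_i^\top\Big). \tag{4}$$
If the $f_i$ are differentiable at $0$, then $\theta=\sum_i\|\nabla f_i(0)\|^2$.

As in [1], [3], we follow $\bar z_k=\frac1N\sum_i(x^i_k+y^i_k)$. Let $\nu^i_k$ be the argument of the projection in (2) minus $x^i_{k+1}$. This is an outer normal vector of $\mathcal X$ at $x^i_{k+1}$. Summing (2) over the agents gives
$$\bar z_{k+1}=\bar z_k+m_k-b_k, \tag{5}$$
where
$$m_k=-\frac{\alpha_k}N\sum_i(g^i_k-\mathbb E_kg^i_k),\qquad b_k=\frac1N\sum_i\big(\alpha_k\nabla f_{i,k}(x^i_k)+\nu^i_k\big).$$
Put $r_k=e_k+\alpha_kG_k$. Then $\|m_k\|\le C\alpha_kG_k$ and $\|x^i_k-\bar z_k\|\le Ce_k$. Since $\sum_j[A_r]_{ij}x^j_k\in\mathcal X$, the norms of $\nu^i_k$, $b_k$ and $x^i_{k+1}-\bar z_k$ are at most $Cr_k$.

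Set $\Delta_k=F_k(x^1_k)-\beta_kH^\star$. Then $\Delta_k\ge f(x^1_k)-C\beta_k$. Also $\Delta_k\ge0$, because in Case B we have $F_k(x)\ge\beta_kH(\Pi^\perp x/\beta_k)\ge\beta_kH^\star$ on $\mathcal X$.

**Lemma 4.** *There are a non-decreasing sequence $\lambda_k\to1$ and a constant $C_1$ with the following property. For $z\in S$, put*
$$z_{[k]}=\lambda_kz+\beta_kw^\star,\qquad\omega_k=1-\lambda_k+\beta_k,\qquad U_k(z)=\|\bar z_k-z_{[k]}\|^2+C_1(e_k^2+\omega_k).$$
*Then, for all large $k$ and simultaneously for all $z\in S$,*
$$\langle b_k,\bar z_k-z_{[k]}\rangle\ge\tfrac1N\alpha_k\Delta_k-Cr_k^2, \tag{6}$$
$$U_{k+1}(z)\le U_k(z)+2\langle m_k,\bar z_k-z_{[k]}\rangle-\tfrac2N\alpha_k\Delta_k-r_k^2+C\alpha_k^2G_k^2. \tag{7}$$

**Proof.** We first choose $\lambda_k$ so that $z_{[k]}\in\mathcal X$ and $F_k(z_{[k]})\le\beta_kH^\star+C\alpha_k$. In Case A, take $\lambda_k=1$. In Case B, fix $\lambda\in(0,1)$, so that $\lambda S$ is a compact subset of $\operatorname{ri}S$. By Lemma 3 and the Gaussian tail bound, for large $k$ and all $z\in S$ we have $\lambda z+\beta_kw^\star\in\mathcal X$ and
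$$F_k(\lambda z+\beta_kw^\star)\le\beta_kH^\star+Ce^{-c/\beta_k^2}\le\beta_kH^\star+\alpha_k .$$
It therefore suffices to let $\lambda_k$ increase to $1$ slowly enough.

By convexity,
$$\sum_i\langle\nabla f_{i,k}(x^i_k),\bar z_k-z_{[k]}\rangle\ge F_k(x^1_k)-F_k(z_{[k]})-Ce_k\ge\Delta_k-Cr_k .$$
By normality, $\langle\nu^i_k,\bar z_k-z_{[k]}\rangle\ge\langle\nu^i_k,\bar z_k-x^i_{k+1}\rangle\ge-Cr_k^2$. Since $\alpha_k\le r_k$, this proves (6).

From (5) and boundedness,
$$\|\bar z_{k+1}-z_{[k+1]}\|^2\le\|\bar z_k-z_{[k]}\|^2+2\langle m_k-b_k,\bar z_k-z_{[k]}\rangle+Cr_k^2+C(\omega_k-\omega_{k+1}). \tag{8}$$
Lemma 2 gives $e_{k+1}^2\le\rho e_k^2+C\alpha_k^2G_k^2$. Together with (6) and (8), this yields (7) when $C_1$ is large. ∎

Let $\chi_k=\Delta_k+e_k$ in Case A and $\chi_k=(\Delta_k+e_k)/\beta_k$ in Case B. Let $\Sigma_k=\alpha_k^{-2}\mathbb E_k[m_km_k^\top]$, which is bounded. Both are deterministic functions of $k$ and the current state.

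**Lemma 5.** *Consider any sequence of iterations $k\to\infty$ and states along which $\chi_k\to0$ and $\bar z_k\to z$. Then $z\in S$, and the least eigenvalue of $\Sigma_k$ has a positive lower limit. If Assumption 4 holds and $z\in\operatorname{ri}S$, then $\Pi\Sigma_k\Pi\to\Sigma$.*

**Proof.** All $x^i_k$ tend to $z$, and $f(x^1_k)\le\Delta_k+C\beta_k\to0$. So $z\in S$. By Lemma 1 and independence of the agents' samples,
$$N^2\Sigma_k\succeq\Big(\sum_i\mathbb E_k\|\gamma_i\|^2-o(1)\Big)I .$$
We use [17, Theorem 24.5]: if finite convex functions $\phi_j$ converge pointwise to a finite $\phi$ and $v_j\to v$, then the distance from any element of $\partial\phi_j(v_j)$ to $\partial\phi(v)$ tends to $0$.

*Case A.* If $z$ minimized every $f_i$ over $\mathbb R^n$, so would $0$, because $f(z)=f(0)$. This is excluded. Hence $\liminf\|\gamma_i\|\ge\operatorname{dist}(0,\partial f_i(z))>0$ for some $i$, and Fatou's lemma gives the eigenvalue bound.

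Now let $z\in\operatorname{ri}S$ and $p\in\partial f_i(z)$. The function $f_i-\langle p,\cdot\rangle$ is affine on $S$ and minimal at $z$, so it is constant on $S$. Thus $p\in\partial f_i(0)$. Under Assumption 4, it follows that $\gamma_i\to\nabla f_i(0)$. Since $\Pi\nabla f_i(0)=c_i$, Lemma 1 gives the limit (4).

*Case B.* Put $x=x^1_k$, $w=\Pi^\perp x/\beta_k$ and
$$\phi_i(v)=\big(f_i(x+\beta_kv)-\langle c_i,x\rangle\big)/\beta_k\ \ge\ h_i(w+v).$$
Then $H^\star\le H(w)\le\sum_i\mathbb E\phi_i(\xi)=H^\star+\Delta_k/\beta_k\to H^\star$. By coercivity, every subsequence has a further subsequence along which $w$ tends to a minimizer $\bar w$.

Along it, $\phi_i\to h_i(\bar w+\cdot)$ in $L^1$ of the Gaussian measure. The convergence is pointwise because all these functions are $D$-Lipschitz. Therefore, for almost every $\xi$,
$$\gamma_i=\nabla\phi_i\Big(\frac{x^i_k-x}{\beta_k}+\frac{\beta_{1,k}}{\beta_k}\xi\Big)\to\nabla h_i(\bar w+\xi).$$
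Since $\Pi\nabla h_i=c_i$, both claims follow from Lemmas 1 and 3 and dominated convergence. ∎

By compactness, Lemma 5 provides $\sigma,\bar\chi>0$ such that
$$\Sigma_k\succeq\sigma I\quad\text{whenever $k$ is large and }\chi_k\le\bar\chi. \tag{9}$$

We next recall reflection in $S$. Tanaka [18, Theorem 2.1] proved that every continuous path $Y$ in $L$ with $Y(0)\in S$ has a unique decomposition $Y=Z+K$ with the following properties:

- $Z$ is continuous and stays in $S$.
- $K$ is continuous, has locally bounded variation, and $K(0)=0$.
- $dK/d|K|$ is an outer unit normal of $S$ at $Z(t)$ for $|K|$-almost every $t$.

Moreover, $Z$ depends continuously on $Y$. If $Y-Y(0)$ is a Brownian motion with covariance $\Sigma$, independent of $Y(0)$, we call the Markov process $Z$ a *reflected Brownian motion*.

**Lemma 6.** *Under Assumption 4, $Z$ has a unique invariant law. Its mean $x^\circ$ lies in $\operatorname{ri}S$, and $\mathbb EZ(t)\to x^\circ$ uniformly in the initial law. The point $x^\circ$ is the centroid of $S$ if all $c_i=0$, or if $S$ is centrally symmetric.*

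**Proof.** The straight path from $z\in S$ to $0$ is its own reflection. By continuity of reflection and the full support of Wiener measure, $\mathbb P_z(\|Z(1)\|<\varrho/2)>0$. This probability is lower semicontinuous in $z$, so it is bounded away from $0$ on $S$.

Brownian motion killed on leaving the ball of radius $\varrho$ has a time-one density bounded away from $0$ between points of the ball of radius $\varrho/2$. So the law of $Z(2)$ dominates a fixed multiple of Lebesgue measure on the smaller ball. Doeblin's theorem gives a unique invariant law and uniform convergence to it. That law charges $\operatorname{ri}S$, so $x^\circ\in\operatorname{ri}S$.

If all $c_i=0$, the motion is isotropic and the uniform law is invariant (see [13, Section 2.3]). If $S$ is centrally symmetric, uniqueness forces the invariant law to be symmetric. ∎

We call $x^\circ$ the *center* of $S$. By (4), it depends only on $\mathcal X$ and the local costs.

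For the rest of this subsection, assume $\sum\alpha_k^2=\infty$ and measure time by $t_k=\sum_{l<k}\alpha_l^2$. Fix an agent $i$. For $t\in[t_k,t_{k+1})$, put $x(t)=x^i_k$ and $\mathcal G_t=\mathcal F_k$.

For fixed $T$, let $J$ be the set of $k$ for which $[t_k,t_{k+1})$ meets $[t,t+T]$. Summing (7) over $J$ gives the first of the bounds
$$\mathbb E\Big[\sum_J(\alpha_k\Delta_k+r_k^2)\,\Big|\,\mathcal G_t\Big]\le C,\qquad\mathbb E\Big[\sum_J\alpha_k^2\chi_k\,\Big|\,\mathcal G_t\Big]=o(1). \tag{10}$$
The second follows from $\alpha_ke_k\le r_k^2$, together with $\alpha_k\to0$ in Case A and $\alpha_k/\beta_k\to0$ in Case B. It holds as $t\to\infty$, uniformly in the state.

The first proposition says that an agent always has a chance of staying near any given minimizer.

**Proposition 1.** *For $z\in S$, $\delta>0$ and $0<T_0<T$, there is $p>0$ such that, for all large $t$,*
$$\mathbb P\Big(\sup_{T_0\le s\le T}\|x(t+s)-z\|\le\delta\ \Big|\ \mathcal G_t\Big)\ge p .$$

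**Proof.** We have $\|x^i_k-z\|\le C\,U_k(z)^{1/2}$ for large $k$. So it suffices to keep $U_k(z)$ below an arbitrary $\eta\in(0,1)$ on the stated interval.

Let $B$ be a non-increasing Lipschitz function that equals $\eta$ on $[T_0/2,\infty)$ and exceeds the deterministic bound on $U_k(z)$ by $1$ on $(-\infty,0]$. Put
$$v_k=B(t_k-t)-U_k(z),\qquad\zeta_k=2\langle m_k,\bar z_k-z_{[k]}\rangle .$$
Initially $v_k\ge1$, and (7) gives $v_{k+1}\ge v_k-\zeta_k-C\alpha_k^2G_k^2$. The function $v\mapsto v_+^3$ is non-decreasing and has a Lipschitz second derivative. Hence, when $v_k>0$,
$$\mathbb E_k(v_{k+1})_+^3\ge v_k^3-C\alpha_k^2v_k^2+3v_k\mathbb E_k\zeta_k^2-C\alpha_k^3 .$$

Decrease $\bar\chi$ so that $\chi_k\le\bar\chi$ implies $C_1(e_k^2+\omega_k)\le\eta/4$ for large $k$. Suppose $\chi_k\le\bar\chi$.

- If $v_k\le\eta/2$, then $\|\bar z_k-z_{[k]}\|^2\ge\eta/4$, so $\mathbb E_k\zeta_k^2\ge\sigma\eta\alpha_k^2$ by (9). For a large constant $\kappa$, we have $Cv_k^2\le3\sigma\eta v_k+\kappa v_k^3$.
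- If $v_k>\eta/2$, then $Cv_k^2\le\kappa v_k^3$ for large $\kappa$.

Let $\Phi_k=v_k^3$ as long as $v$ has stayed positive in $J$, and $\Phi_k=0$ afterwards. We have shown that
$$\mathbb E_k\Phi_{k+1}\ge(1-\kappa\alpha_k^2)\Phi_k-C\alpha_k^3-C\alpha_k^2\mathbf 1\{\chi_k>\bar\chi\}.$$
By (10), the conditional mean of $\Phi$ at the end of $J$ is at least $e^{-\kappa T}-o(1)$. Since $\Phi$ is bounded, $v$ stays positive throughout $J$ with probability bounded away from $0$. ∎

The second proposition identifies the motion along $S$.

**Proposition 2.** *Suppose Assumption 4 holds, and fix $T>1$. Let $\tau_j\to\infty$, and restart the algorithm at time $\tau_j$ from deterministic, uniformly bounded states with all $x^i\in\mathcal X$. Along a subsequence, $x(\tau_j+\cdot)$ converges in law on $[1,T]$ to a reflected Brownian motion started at time $1$.*

*Consequently, for every $\delta>0$ there is $T$ such that, for all large $t$,*
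$$\big\|\mathbb E[x(t+T)\mid\mathcal G_t]-x^\circ\big\|\le\delta. \tag{11}$$

**Proof.** Let $J$ and $J_1$ be the iterations meeting $[\tau_j,\tau_j+T]$ and $[\tau_j+1,\tau_j+T]$, respectively. We write $o_P(1)$ for a term that tends to $0$ in probability, uniformly over the indices involved. Put $u_k=\Pi\bar z_k$.

*(a) The agents stay close to $S$.* Let $U^*_k=\min_{z\in S}U_k(z)$, attained at an $\mathcal F_k$-measurable point $z^k$. This quantity is bounded, and it tends to $0$ when $k\to\infty$ and $\chi_k\to0$. So (10) gives $\mathbb E\sum_J\alpha_k^2U^*_k\to0$.

Apply (7) with $z=z^k$. Its martingale term has conditional variance at most $C\alpha_k^2U^*_k$, so its partial sums are $o_P(1)$ by Doob's inequality. The partial sums of $\alpha_k^2(G_k^2-\mathbb EG_k^2)$ are also $o_P(1)$, because $\sum_J\alpha_k^4\to0$. Thus, for $k<l$ in $J$,
$$U^*_l+\sum_{q=k}^{l-1}r_q^2\le U^*_k+C(t_l-t_k)+o_P(1).$$
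For $l\in J_1$, average this over the $k$ with $t_l-\delta\le t_k<t_l$, using weights $\alpha_k^2$. This gives $U^*_l\le C\delta+o_P(1)$ for every $\delta\in(0,1)$, with $C$ independent of $\delta$. Hence, on $J_1$,
$$U^*_k+r_k=o_P(1),\qquad\sum_{q=k}^{l-1}r_q^2\le C(t_l-t_k)+o_P(1). \tag{12}$$

*(b) The drift along $S$ has bounded variation.* We use an interior ball, as in [18] and [13, Lemma 2]. When $\Pi b_k\ne0$, take $z=\varrho\,\Pi b_k/\|\Pi b_k\|$ in (6), and otherwise take $z=0$. This gives
$$\lambda_k\varrho\|\Pi b_k\|\le\langle b_k,\bar z_k-\beta_kw^\star\rangle+Cr_k^2 .$$
Summing (8) with $z=0$ and using (10), we obtain
$$\mathbb E\sum_J\|\Pi b_k\|\le C. \tag{13}$$

*(c) Little time is spent near $\partial S$.* On $L$, let $\psi=\operatorname{dist}(\cdot,S)$ and $\phi(u)=\mathbb E\psi(u+\delta\eta)$, where $0<\delta<1$ and $\eta$ is standard normal in $L$. The function $\phi$ is convex and $1$-Lipschitz, with bounded third derivatives. For an independent copy $\eta'$, integration by parts gives
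$$\delta\operatorname{tr}\nabla^2\phi(u)=\tfrac12\mathbb E\langle\nabla\psi(u+\delta\eta)-\nabla\psi(u+\delta\eta'),\eta-\eta'\rangle .$$
The integrand is nonnegative. When $u+\delta\eta'\in\operatorname{ri}S$, it is at least $\psi(u+\delta\eta)/\delta$.

Suppose $\|u-u'\|\le\delta$ for some $u'\in\partial S$. The set $S$ contains the ball with center $(1-\delta)u'$ and radius $\delta\varrho$, so $\mathbb P(u+\delta\eta'\in\operatorname{ri}S)\ge c$. A supporting half-space at $u'$ gives $\mathbb E\psi(u+\delta\eta)\ge c\delta$. Therefore $\operatorname{tr}\nabla^2\phi(u)\ge c/\delta$, with $c$ independent of $\delta$.

By (5) and Taylor's formula,
$$\mathbb E_k\phi(u_{k+1})\ge\phi(u_k)+\tfrac12\alpha_k^2\operatorname{tr}\big(\Pi\Sigma_k\Pi\,\nabla^2\phi(u_k)\big)-\mathbb E_k\|\Pi b_k\|-C_\delta\alpha_k^3 .$$
Sum over $J$ and use (9), (10) and (13). With $C$ independent of $\delta$, we get
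$$\limsup_j\mathbb E\sum_J\alpha_k^2\mathbf 1\{\operatorname{dist}(u_k,\partial S)\le\delta\}\le C\delta. \tag{14}$$

*(d) Convergence along a subsequence.* By (10), (14) and Lemma 5,
$$\mathbb E\sum_J\alpha_k^2\|\Pi\Sigma_k\Pi-\Sigma\|\to0 .$$
Also $\mathbb E\sum_J\|m_k\|^4\to0$. So the partial sums of $\Pi m_k$ over $J_1$ are martingales whose predictable covariations converge to $(t-1)\Sigma$ and whose largest jumps vanish in $L^2$. By the martingale central limit theorem [19, Theorem 7.1.4], they converge to a Brownian motion $W$ with covariance $\Sigma$.

These hypotheses persist if the probability is reweighted by a function of the state at time $\tau_j+1$ that is bounded above and away from $0$. Hence $W$ is independent of the limiting position at time $1$.

Now sum (7) from $k$ to $l$ with $z=z^k$ held fixed. By (12), on $J_1$,
$$\|\bar z_l-\bar z_k\|^2\le C\Big|\sum_{q=k}^{l-1}\langle m_q,\bar z_q-\beta_qw^\star\rangle\Big|+C\Big\|\sum_{q=k}^{l-1}\lambda_qm_q\Big\|+C(t_l-t_k)+o_P(1).$$
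By Burkholder's inequality, both sums have fourth moment at most $C(t_l-t_k)^2$. Kolmogorov's criterion shows that these two martingales are tight with continuous limits. The displayed bound gives the same for $\bar z$.

Pass to a subsequence and apply Skorokhod's representation theorem, including the total variation in (13) and the $o_P(1)$ terms among the variables. Then $u$ converges uniformly to a process $Z$, and the partial sums of $\Pi b_k$ converge uniformly to a continuous process $K$ of bounded variation. We have $Z=Z(1)+W-K$. By (12), $Z$ stays in $S$ and is also the limit of $x(\tau_j+\cdot)$.

*(e) $K$ is a normal reflection.* By (14) and Fatou's lemma, the set $\mathcal B=\{t:Z(t)\in\partial S\}$ a.s. has Lebesgue measure zero.

Consider a closed interval disjoint from $\mathcal B$. For large $j$, the problem is cylindrical on balls of a fixed radius around all iterates in this interval. There $\Pi\nu^i_k=0$ and $\Pi\nabla f_{i,k}(x^i_k)=c_i+O(e^{-c/\beta_k^2})$. Since $\sum_ic_i=0$, we get $\Pi b_k=o(\alpha_k^2)$. So $dK$ is carried by $\mathcal B$.

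Put $w_k=\Pi^\perp\bar z_k-\beta_kw^\star$, so that $\|w_k\|^2\le U^*_k$. As in (8),
$$2\langle b_k,w_k\rangle\le\|w_k\|^2-\|w_{k+1}\|^2+2\langle m_k,w_k\rangle+Cr_k^2+C(\omega_k-\omega_{k+1}).$$
The partial sums of the martingale term are $o_P(1)$, as in (a). Combining this with (6) and (12) gives, for all $z\in S$,
$$\sum_{q=k}^{l-1}\langle\Pi b_q,u_q-\lambda_qz\rangle\ge-C(t_l-t_k)-o_P(1).$$
These Stieltjes sums converge, because the processes converge uniformly and the variations are bounded. Thus $\langle Z-z,dK\rangle+C\,dt$ is a nonnegative measure.

Restricting this measure to the null set $\mathcal B$ removes $C\,dt$ and leaves $\langle Z-z,dK\rangle\ge0$. Letting $z$ range over a countable dense subset of $S$, we see that $dK/d|K|$ is an outer normal. By Tanaka's uniqueness theorem, $Z$ is a reflected Brownian motion.

Finally, choose $T$ so that the mean in Lemma 6 is within $\delta/2$ of $x^\circ$ after time $T-1$. The state is a bounded Markov chain. A failure of (11) would therefore supply times and states contradicting the convergence just proved. ∎

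### B. Main Results

The first theorem gives necessary conditions for convergence and does not use Assumption 4.

**Theorem 1.** *Suppose Assumptions 1–3 hold. For each agent $i$, $f(\widehat x^i_k)$ converges a.s. to the optimal value. Moreover:*

1. *If $\sum\alpha_k^2<\infty$, then $x^i_k$ and $\widehat x^i_k$ converge a.s. to a point of $S$.*
2. *If $\sum\alpha_k^2=\infty$, then a.s. every point of $S$ is a cluster point of $x^i_k$. If also $\liminf\alpha_k\Lambda_k<\infty$, then the cluster set of $\widehat x^i_k$ is a.s. equal to $S$, and $\widehat x^i_k$ does not converge in probability.*
3. *If $(\star)$ fails, then a.s. $\widehat x^i_k$ has no limit.*

Part 1 is the counterpart of [1, Theorem 1] under the present assumptions, and is included for completeness.

**Proof.** We have $\sum\alpha_k^2/\Lambda_k^2<\infty$. By martingale convergence and Kronecker's lemma, the partial sums of $\langle m_k,\bar z_k-\beta_kw^\star\rangle$ and of $\alpha_k^2(G_k^2-\mathbb EG_k^2)$ are a.s. $o(\Lambda_k)$. Also $\sum_{l\le k}\alpha_l^2=o(\Lambda_k)$. Summing (7) with $z=0$ gives $\sum_{l\le k}\alpha_l(\Delta_l+e_l)=o(\Lambda_k)$. Since $0\le f(x^i_l)\le\Delta_l+Ce_l+C\beta_l$, Jensen's inequality gives $f(\widehat x^i_k)\to0$.

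*Part 1.* The series $\sum\alpha_k^2G_k^2$, $\sum\lambda_km_k$ and $\sum\langle m_k,\bar z_k-\beta_kw^\star\rangle$ converge a.s. On this event, (7) shows that $U_k(z)$ converges for every $z\in S$, and that $\sum(\alpha_k\Delta_k+r_k^2)<\infty$. Hence $e_k\to0$ and $\liminf\Delta_k=0$. So $\bar z_k$ has a cluster point $z\in S$, and then $U_k(z)\to0$. The claim follows.

For the other parts we have $\sum\alpha_k^2=\infty$. Let $\Lambda(t)$ be the piecewise linear function with $\Lambda(0)=0$ and slope $\Lambda'(t)=1/\alpha_k$ on $[t_k,t_{k+1})$. It is convex. Define
$$\widehat x(t)=\frac1{\Lambda(t)}\int_0^tx\,d\Lambda,\qquad\ell(t)=\frac{\Lambda(t)}{\Lambda'(t)} .$$
On $[t_k,t_{k+1})$ we have $\|\widehat x(t)-\widehat x^i_k\|\le R\alpha_k/\Lambda_k$ and $|\ell(t)-\alpha_k\Lambda_k|\le\alpha_k^2$. We may therefore work with $\widehat x(t)$. Condition $(\star)$ says that $\int_0^\infty e^{-c\ell(t)}dt<\infty$ for all $c>0$. By convexity of $\Lambda$,
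$$\ell(t+s)\le\ell(t)+s\qquad(s\ge0). \tag{15}$$

We also use Lévy's form of the Borel–Cantelli lemma. It states that infinitely many events of an adapted sequence occur a.s. if their conditional probabilities given the past have an infinite sum.

*Part 2.* The claim about $x^i_k$ follows from Proposition 1 and Lévy's lemma, applied to a countable dense subset of $S$.

Suppose $\ell(\tau_j)\le M$ along some $\tau_j\to\infty$. Given $\delta>0$, choose $T$ with $(M+1)/(T-1)\le\delta/R$. By convexity and (15),
$$\frac{\Lambda(\tau_j+1)}{\Lambda(\tau_j+T)}\le\frac{\ell(\tau_j+1)}{T-1}\le\frac\delta R .$$
For $z\in S$, the event in Proposition 1 with $T_0=1$ therefore implies $\|\widehat x(\tau_j+T)-z\|\le2\delta$. After thinning the $\tau_j$ so that the windows are disjoint, Lévy's lemma shows that this happens infinitely often a.s. So the cluster set contains $S$. It lies in $S$ because the cost converges.

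The same argument applies to any subsequence of the $\tau_j$. If $4\delta<\operatorname{diam}S$, no subsequence of $\widehat x(\tau_j+T)$ can converge a.s. This rules out convergence in probability.

*Part 3.* By Part 2 we may assume $\ell(t)\to\infty$. By (15), there is $c>0$ with $\sum_{t\in\mathbb N}e^{-c\ell(t)}=\infty$.

Fix $z\in S$ and $\delta<\operatorname{diam}S/4$. Take $p$ from Proposition 1 with $T_0=\delta/R$ and $T=1$. Choose $\eta\in(0,1/2]$ with $p^\eta\ge e^{-c/2}$. For large integers $t$, put $t^+=t+\lceil\eta\ell(t)\rceil$. Let $E_t$ be the event that the event of Proposition 1 occurs at each of the times $t,\dots,t^+-1$. Then
$$\mathbb P(E_t\mid\mathcal G_t)\ge p\,e^{-c\ell(t)/2}.$$

We need disjoint intervals on which these probabilities have an infinite sum. List the large integers in order of increasing $\ell(t)$. Select $t$ if $[t,t^+)$ misses all intervals selected so far. For each $t$ there is then a selected $t'$ with $\ell(t')\le\ell(t)$ and $|t-t'|\le\ell(t)$. Hence
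$$e^{-c\ell(t)}\le e^{-c\ell(t')/2}\,e^{-c|t-t'|/2}.$$
Summing over $t$ shows that $\sum e^{-c\ell(t')/2}=\infty$ over the selected times. By Lévy's lemma, infinitely many $E_t$ occur a.s.

By convexity, the initial fraction $T_0$ of a unit interval carries at most a fraction $T_0$ of its $d\Lambda$-mass. On $E_t$, the $d\Lambda$-mean of $x$ over $[t,t^+]$ is thus within $2\delta$ of $z$. This mean equals
$$\widehat x(t^+)+\frac{\Lambda(t)}{\Lambda(t^+)-\Lambda(t)}\big(\widehat x(t^+)-\widehat x(t)\big),$$
and the fraction is at most $1/\eta$. So, a.s., any limit of $\widehat x(t)$ lies within $2\delta$ of $z$. Applying this to two points of $S$ more than $4\delta$ apart completes the proof. ∎

The second theorem shows that these conditions are exact, and identifies the limit.

**Theorem 2.** *Suppose Assumptions 1–4 hold. For each agent $i$:*

1. *$\widehat x^i_k$ converges in probability if and only if $\sum\alpha_k^2<\infty$ or $\alpha_k\Lambda_k\to\infty$.*
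2. *$\widehat x^i_k$ converges a.s. if and only if $(\star)$ holds.*

*Whenever $\sum\alpha_k^2=\infty$ and the limit exists in either sense, it equals the center $x^\circ$.*

**Proof.** Theorem 1 gives necessity and the square-summable case. So assume $\sum\alpha_k^2=\infty$. By (15), condition $(\star)$ implies $\ell(t)\to\infty$. We may therefore assume $\ell(t)\to\infty$ in both parts.

Fix $\delta>0$, take $T$ from (11), and put $Y(s)=x(s)-\mathbb E[x(s)\mid\mathcal G_{s-T}]$. For a fixed large $s_0$ and all large $t$,
$$\Big\|\widehat x(t)-x^\circ-\frac1{\Lambda(t)}\int_{s_0}^tY\,d\Lambda\Big\|\le2\delta .$$
The integral is the average over $s\in[s_0,s_0+T)$ of
$$I_s=T\sum_{q\ge0:\ s+qT\le t}\Lambda'(s+qT)\,Y(s+qT).$$
Each $I_s$ is a sum of martingale differences, and $\|Y\|\le R$. Since $\Lambda'$ is non-decreasing, for $\ell(t)\ge T$ we have
$$T^2\sum_q\Lambda'(s+qT)^2\le T\Lambda'(t)\big(\Lambda(t)+T\Lambda'(t)\big)\le\frac{2T\Lambda(t)^2}{\ell(t)} .$$
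By the Azuma–Hoeffding bound, the moment generating function of each coordinate of $I_s$ at $\mu\in\mathbb R$ is at most $\exp(\mu^2R^2T\Lambda(t)^2/\ell(t))$. Jensen's inequality gives the same bound for the average over $s$. Hence there is $c>0$ such that, for all large $t$,
$$\mathbb P\big(\|\widehat x(t)-x^\circ\|>3\delta\big)\le2n\,e^{-c\ell(t)} .$$
This proves convergence in probability.

Under $(\star)$ the right side is integrable. So the set of $t$ with $\|\widehat x(t)-x^\circ\|>3\delta$ a.s. has finite measure. Since $\|\widehat x'(t)\|\le R/\ell(t)\to0$, we have $\|\widehat x(t)-x^\circ\|\le4\delta$ for all large $t$. As $\delta$ is arbitrary, the convergence is almost sure. ∎

**Remark 1.** The agents need a time of order one, on the clock $t_k$, to cross $S$. The output remembers a stretch of length about $\alpha_k\Lambda_k$ on this clock. It can therefore converge for two different reasons: the clock stops, or the memory covers more and more crossings. For $\alpha_k\asymp k^{-1/2}$ neither happens.

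**Corollary 1.** *Suppose Assumptions 1–4 hold.*

1. *Let $\alpha_k=\alpha(k+1)^{-a}$ with $0<a\le1$. Then $\widehat x^i_k$ converges a.s. if and only if $a\ne1/2$. For $a<1/2$ the limit is $x^\circ$. For $a=1/2$ the cluster set is a.s. $S$.*
2. *Let $\alpha_k=\alpha k^{-1/2}(\ln\ln k)^b$ for large $k$. Then $\widehat x^i_k\to x^\circ$ in probability if and only if $b>0$, and a.s. if and only if $b>1/2$.*

**Proof.** In Part 1, $\alpha_k\Lambda_k\sim\alpha^2k^{1-2a}/(1-a)$ for $a\le1/2$, and the step-size is square-summable for $a>1/2$. In Part 2, $\alpha_k\Lambda_k\sim2\alpha^2(\ln\ln k)^{2b}$. With $u=\ln\ln k$, condition $(\star)$ becomes $\int^\infty u^{2b}e^{u-cu^{2b}}du<\infty$ for all $c>0$. This holds exactly when $2b>1$. ∎

The last theorem shows that Assumption 4 cannot simply be removed.

**Theorem 3.** *Fix a strongly connected network and parameters satisfying Assumption 2, with $\beta_{1,k}=O(\alpha_k)$ and $\sum\alpha_k^2=\infty$. Let $\mathcal X=[0,1]^3$ and fix the initial values. There are costs satisfying Assumptions 1 and 3 for which no $\widehat x^i_k$ converges in probability.*

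**Proof.** We work in the coordinates of the cube. Let $P_m$ be the triangle with vertices $(0,0)$, $(1,0)$ and $(p_m,4^{-m})$, where $p_m$ alternates between $1/4$ and $3/4$. These triangles decrease to a segment. For positive $\eta_q$ to be chosen, give every agent the cost
$$\varphi_m(x)=x_3+\sum_{q=1}^m\eta_q\operatorname{dist}\big((x_1,x_2),P_q\big).$$
The solution set is $P_m\times\{0\}$. Near its relative interior, the cost is $x_3$ and $\mathcal X$ is a half-space. So Assumptions 1, 3 and 4 hold, with all $c_i=0$. If $\liminf\alpha_k\Lambda_k<\infty$, then $\varphi_1$ already works, by Theorem 1.

Otherwise, by Theorem 2, the outputs for $\varphi_m$ converge in probability to the centroid. Its first coordinate $(1+p_m)/3$ alternates between $5/12$ and $7/12$. Choose $k_m>k_{m-1}$ such that, with probability greater than $3/4$, the first coordinates of all $\widehat x^i_{k_m}$ are at distance less than $1/24$ from this value.

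For each realization of the noise, finitely many iterations of (2)–(3) depend continuously on the cost under locally uniform convergence. By Fatou's lemma, the probability bound persists when further terms with $\sum_{q>m}\eta_q\le\delta_m$ are added, for some $\delta_m>0$.

Choose inductively $\eta_q=2^{-q}\min(1,\delta_1,\dots,\delta_{q-1})$. The limit cost $\varphi_\infty$ is convex and Lipschitz, has slope $1$ in $x_3$, and has a segment as its solution set. So it satisfies Assumptions 1 and 3. The probability bounds hold for it at every $k_m$, so its outputs do not converge even in law. ∎

## V. Examples

**A. Distributed median.** Let $N$ be even and $f_i(x)=|x-d_i|$, with $d_1<\dots<d_N$ in an interval $\mathcal X$. Then $S=[d_{N/2},d_{N/2+1}]$, and Assumption 4 holds under either kind of smoothing. Take $\alpha_k=\alpha(k+1)^{-a}$. For $a<1/2$, every output converges a.s. to the usual sample median $(d_{N/2}+d_{N/2+1})/2$, however unbalanced the graph is. For $a=1/2$, it returns arbitrarily close to every point of $S$ infinitely often.

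**B. Linear programs.** Let $\mathcal X$ be a polytope, and let the agents share a nonzero linear cost whose optimal face is not a vertex. For $a<1/2$, the outputs converge a.s. to the centroid of that face. The same is true for a shared piecewise linear cost in Case B.

**C. Rank-deficient regression.** Let $\mathcal X$ be a polytope and $f_i(x)=\varphi_i(B_ix)$, where $\varphi_i$ is differentiable, strictly convex and Lipschitz, as in logistic regression. Since $f_i$ is linear on $S$, we have $B_iL=\{0\}$. So the problem is cylindrical and all $c_i=0$. In Case A with $a<1/2$, the outputs converge a.s. to the centroid of the set of best fits.

## VI. Conclusions

This paper has determined when the averaged output of the pseudo-gradient method converges on problems satisfying Assumption 4. The exact condition for almost sure convergence is $(\star)$. Among power-law step-sizes it excludes only $k^{-1/2}$, and slower power laws select the center of the solution set. Necessity holds without Assumption 4, while sufficiency can fail without it. The analysis is limited to compact constraint sets and Gaussian directions. Sufficiency remains open for piecewise linear costs with a kink along the whole solution set when the smoothing is fine.

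## Appendix

### A. Proof of Lemma 2

For small $\epsilon$, the matrix $A_c-\epsilon I$ has spectral radius less than $1$. The $x^i_k$ lie in $\mathcal X$, so the second line of (2) shows that the $y^i_k$ are bounded.

Let $\pi^\top A_r=\pi^\top$ and $A_cv=v$, where $\pi$ and $v$ are positive and sum to $1$. Stack the agents' vectors as rows, and put
$$\tilde x=x-\mathbf 1\pi^\top x,\qquad\tilde y=y-v\mathbf 1^\top y,\qquad s=\mathbf 1^\top(y+\tilde x),\qquad\zeta=(\tilde x,\tilde y).$$
Then $y=vs+\tilde y-v\mathbf 1^\top\tilde x$. Mark the next iterate by $+$ and write $x^+=A_rx+p$. From (2),
$$\begin{aligned}
\tilde x^+&=A_r\tilde x+(I-\mathbf 1\pi^\top)p,\\
\tilde y^+&=(I-v\mathbf 1^\top)(I-A_r)\tilde x+(A_c-\epsilon I)\tilde y,\\
s^+&=(1-\epsilon)s+\epsilon\mathbf 1^\top\tilde x+\sum_i(1-N\pi_i)p^i .
\end{aligned}$$
For $\epsilon=0$ and $p=0$, the map $\zeta\mapsto\zeta^+$ is block triangular. It has spectral radius less than $1$ on the subspace $\pi^\top\tilde x=\mathbf 1^\top\tilde y=0$. Choose a norm in which it contracts by a factor $\rho_0<1$. In the next two paragraphs, $C$ depends only on $A_r$ and $A_c$.

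Put $u=\alpha_k\sum_i\|g^i_k\|$ and $q^i=\mathcal P_{\mathcal X}[(A_rx)^i+\epsilon v_is]-(A_rx)^i$. The projection is monotone and nonexpansive, and it fixes $(A_rx)^i$. Therefore
$$\|q^i\|\le\epsilon v_i\|s\|,\qquad0\le\langle q^i,s\rangle\le\epsilon v_i\|s\|^2,\qquad\|p^i-q^i\|\le C\epsilon\|\zeta\|+u .$$
With $\kappa=\sum_iv_i\min(1,N\pi_i)>0$, it follows that
$$\Big\|(1-\epsilon)s+\sum_i(1-N\pi_i)q^i\Big\|^2\le(1-2\epsilon\kappa+C\epsilon^2)\|s\|^2 .$$

Thus, for small $\epsilon$,
$$\|s^+\|\le(1-\epsilon\kappa/2)\|s\|+C\epsilon\|\zeta\|+Cu,\qquad\|\zeta^+\|\le(\rho_0+C\epsilon)\|\zeta\|+C\epsilon\|s\|+Cu .$$
The seminorm $e=\|s\|+\sqrt\epsilon\,\|\zeta\|$ then satisfies $e^+\le(1-\epsilon\kappa/4)e+Cu$ for all sufficiently small $\epsilon$. It is a norm in $(\tilde x,y)$, and $u\le D\alpha_kG_k$. This proves both inequalities. ∎

### B. Proof of Lemma 3

For Part 1, let $\mathcal O$ be an open ball about $0$ on which $f_i=h_i$ and $\mathcal X=\mathcal T$. The points $x=(1-t)z+tv$, with $z\in S$, $v\in\mathcal O$ and $0<t\le1$, form an open set containing $\operatorname{ri}S$. For such a point,
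$$h_i(x)\le f_i(x)\le(1-t)\langle c_i,z\rangle+t\,h_i(v)=h_i(x).$$
If $x\in\mathcal T$, then $v\in\mathcal T$, because $\mathcal T+L=\mathcal T$. Hence $v\in\mathcal X$, and so $x\in\mathcal X$.

For Part 2, let $w\in\mathcal T\cap L^\perp$ be nonzero. For small $t>0$ we have $tw\in\mathcal X\setminus S$, so $\sum_ih_i(w)=f(tw)/t>0$. By homogeneity and Jensen's inequality, $H(w)\ge\sum_ih_i(w)\ge c\|w\|$ on $\mathcal T\cap L^\perp$.

If $w\ne w'$ both minimize $H$, then $H$ is constant on $[w,w']$. Each convex function $h_i(\cdot+\xi)$ is then affine on this segment for almost every $\xi$, and by continuity for every $\xi$. So $h_i$ is affine on every line with direction $w-w'$. Its slope is the same on all these lines, because $h_i$ is Lipschitz. Hence $h_i(w+\cdot)-h_i(w'+\cdot)$ is constant, and the two functions have the same gradients. ∎
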